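\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\reals}{\mathbf{R}}
\newcommand{\pp}{\mathsf{p}}
\newcommand{\eps}{\varepsilon}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\II}{\mathcal{I}}

\title{Exact Verification of Proximal Gradient Methods\\ in Fixed Dimension Takes Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the number of times projected gradient descent or ISTA changes its active set on a box-constrained or $\ell_1$-regularized convex quadratic program is bounded by a function of the number of variables alone.
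The bound holds for every constant step size up to $1/L$.
It does not depend on the problem data, the conditioning, the initial iterate, or the number of iterations, and it needs no strict complementarity.
As a consequence, in fixed dimension, the exact worst-case residual after $K$ iterations over a polytope of parameters is computable in time polynomial in $K$ and the input size, and the convex hull of all $K$-step trajectories has an extended formulation of polynomial size.
Unless $\mathrm{FPT}=\mathrm{W[1]}$, the exponent of the running time must grow with the dimension.
The main tool is a uniform non-oscillation theorem for gradient maps of convex piecewise quadratic functions.
\end{abstract}

\section{Introduction}
Many real-time systems repeatedly solve a convex quadratic program (QP) with changing data, and stop a first-order method after a fixed budget of $K$ iterations.
Ranjan, Park, Gualandi, Lodi, and Stellato~\cite{milp} certify such a budget exactly.
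They unroll the iterations, encode every projection or thresholding with binary variables, and maximize the final residual with a mixed-integer linear program (MILP).
The QPs of interest are small, and the obstacle is $K$.
On a Lasso problem with $20$ variables, their basic formulation times out beyond $K=15$, and their strengthened one reaches $K=40$.

The number of binary assignments is exponential in $K$, and for general piecewise affine iterations exponentially many of them occur.
Convergence does not prevent this: the map $(u,v)\mapsto(|2u-v|,v)/3$ is a contraction, yet its $K$th iterate has at least $2^K$ affine pieces.

In this paper, we show that proximal gradient methods behave differently.
In fixed dimension, only polynomially many activation sequences occur, and exact verification takes polynomial time.

\subsection{The problem}
We consider parametric problems
\begin{equation}\label{eq:qp}
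\text{minimize}\quad (1/2)z^TPz+q(x)^Tz+\textstyle\sum_{i=1}^n f_i(z_i,x),
\end{equation}
with variable $z\in\reals^n$, parameter $x$ in a polytope $X$, and $0\preceq P\preceq LI$.
Each $f_i$ is a nonnegative multiple of $|z_i|$ or the indicator of a nonempty closed interval, possibly unbounded.
The vector $q$, the multiples, and the finite endpoints are affine in $x$.
The proximal gradient method with step size $0<\eta\le1/L$ is
\begin{equation}\label{eq:pg}
s^{k+1}=\phi\big(Ws^k-\eta q(x),x\big),\qquad W=I-\eta P\succeq0,
\end{equation}
where $\phi$ clips or soft-thresholds each component and has at most two breakpoints per component.
This covers projected gradient descent and the iterative shrinkage thresholding algorithm (ISTA).
It also covers dual gradient projection for any strongly convex QP, with $n$ the number of constraints.

The \emph{activation pattern} at iteration $k$ lists the signs, in $\{-,0,+\}$, of the differences between the components of $Ws^k-\eta q(x)$ and their breakpoints.
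Given a matrix $H$ and a polytope $S$ of initial iterates, the \emph{verification problem} of~\cite{milp} is
\begin{equation}\label{eq:vp}\tag{VP}
\delta_K=\max\big\{\|H(s^K-s^{K-1})\|_\infty \mid x\in X,\ s^0\in S,\ \text{\eqref{eq:pg} holds}\big\}.
\end{equation}
In complexity statements, the data are rational and the polytopes are given by inequalities.

\subsection{Related works}
\paragraph{Verification of optimization methods.}
Performance estimation~\cite{dt} bounds the worst case over a function class, while verification concerns one parametric family.
Verification is NP-hard when the dimension is part of the input~\cite{rs}.
The MILP of~\cite{milp} has $\Theta(nK)$ binary variables and is strengthened by the convex hulls of single components of single steps.
Active-set methods are certified by partitioning the parameter set along the iterations~\cite{aa}.
Our algorithm is a partitioning of this kind, and what is new is the bound on its size.
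The Lipschitz constant of the \emph{solution map} of a parametric QP is computable in polynomial time in fixed dimension~\cite{lly}; that problem involves no iteration count.

\paragraph{Active-set identification.}
Under nondegeneracy, the active set is eventually constant~\cite{bm}, after a number of iterations that depends on the conditioning and on the complementarity margin~\cite{nsh}.
Tao, Boley, and Zhang~\cite{tbz} describe ISTA as a succession of linear regimes, and D\'iaz et al.~\cite{diaz} study identification for degenerate problems.
These results describe the tail of a run.
We know of no earlier data-independent bound on the number of regimes in a whole run.

\paragraph{Piecewise affine and gradient dynamics.}
Neural networks of fixed width can have a number of pieces exponential in their depth~\cite{telgarsky}, and iterated narrow networks are Turing complete~\cite{bcw}.
Conewise linear differential equations switch finitely often in finite time~\cite{cps}, but may switch forever.
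Our separation of radial and angular motion is inspired by the proof of Thom's gradient conjecture~\cite{kmp}, which concerns one analytic gradient flow near its limit.
We need estimates around subspaces of every dimension, uniformly in the data, and obtain them from parametric linear programming.

\subsection{Our contributions}
\begin{itemize}
\item We prove that an orbit of the gradient map of a convex piecewise quadratic function switches pieces a number of times bounded by the dimension and the number of switching hyperplanes (Theorem~\ref{thm:main}).
\item For fixed $n$, we solve~\eqref{eq:vp} exactly in polynomial time, and give a polynomial-size formulation of the convex hull of entire trajectories (Theorem~\ref{thm:vp}).
\item We show that the exponent must depend on $n$ unless $\mathrm{FPT}=\mathrm{W[1]}$ (Theorem~\ref{thm:hard}).
\end{itemize}
Our proof gives no explicit value for the bound, so we make no claim about practical running times.
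Momentum and primal-dual methods are not covered.

\section{Complexity of verification}\label{sec:results}
A \emph{form} is a real affine function.
A \emph{cell} of a hyperplane arrangement is a maximal set on which the defining forms have constant signs.
Signs always take values in $\{-,0,+\}$.

\begin{theorem}[Uniform non-oscillation]\label{thm:main}
For all $n$ and $m$ there is a number $C(n,m)$ with the following property.
Let $\psi:\reals^n\to\reals$ be convex, continuously differentiable, and quadratic on each cell of an arrangement of at most $m$ hyperplanes.
Then every orbit $y_{k+1}=\nabla\psi(y_k)$ changes cell at most $C(n,m)$ times.
\end{theorem}

We prove Theorem~\ref{thm:main} in Sections~\ref{sec:returns} and~\ref{sec:freeze}, and first derive its consequences.

\begin{theorem}[Polynomial-time verification]\label{thm:vp}
Every run of~\eqref{eq:pg} changes its activation pattern at most $C(n,2n)$ times.
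For fixed $n$, the value $\delta_K$ is computable in time polynomial in $K$ and the input size.
The convex hull of the feasible vectors $(x,s^0,\dots,s^K)$ of~\eqref{eq:vp} has an extended formulation constructible in the same time.
\end{theorem}
\begin{proof}
Fix $x$.
Each component of $\phi$ is continuous and nondecreasing, so $\phi=\nabla e$ for a convex piecewise quadratic function $e$.
The points $y_k=W^{1/2}s^k$ form an orbit of $\nabla\psi$ for $\psi(y)=e(W^{1/2}y-\eta q(x))$.
The activation pattern is the sign vector of at most $2n$ forms in $y_k$, which proves the first claim.

Hence, for each $k\le K$, at most $(9^nK)^{C(n,2n)+1}$ pattern sequences of length $k$ occur over $X\times S$.
Given a sequence, the iterates are affine in $(x,s^0)$, with coefficients of polynomial bit size.
Whether it occurs is the feasibility of a system of linear equations and weak and strict inequalities, which linear programming decides.
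We list the sequences that occur by extending those of length $k$ in all $9^n$ ways; this does not require knowing $C(n,2n)$.
By continuity of $\phi$, relaxing the strict inequalities writes the feasible set of~\eqref{eq:vp} as a union of polynomially many polytopes.
On each one, we maximize both signs of each component of $H(s^K-s^{K-1})$.
The convex hull of a union of polytopes has an extended formulation of size linear in their total size~\cite{balas}.
\end{proof}

\begin{remark}
The bound on the number of changes fails for longer steps.
Let $\eta=1$, $q=0$, and $W=\big[\begin{smallmatrix}-1/2&1/4\\1/4&0\end{smallmatrix}\big]$, with the single constraint $z_2\ge0$.
Here $\eta<2/L$, and $(1,0)\mapsto(-1/2,1/4)\mapsto(5/16,0)$, so the pattern alternates forever.
\end{remark}

\begin{theorem}[Dependence on the dimension]\label{thm:hard}
Unless $\mathrm{FPT}=\mathrm{W[1]}$, no algorithm computes $\delta_K$ in time $f(n)\,(K+\text{input size})^{O(1)}$ for a computable function $f$.
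\end{theorem}
\begin{proof}
As for norm maximization over polytopes~\cite{kkw}, we reduce from finding a clique of size $c$, here in a graph on $\{1,\dots,R\}$ with at least one edge.
For $v\in[1,R]^c$, let $t_l(v)$ range over the forms $v_i+1/2$ and $Rv_i+v_j+1/2$, $i<j$.
Let $Z_l$ be the set of values of $t_l$ at vertices and at ordered edges, respectively.
Put $K=R^2+R+3$ and $\Lambda(t)=\sum_{k\ge0}\max\{t-k,0\}$.
Let $\Lambda_l$ interpolate $\Lambda$ linearly between the points of $Z_l$, with slopes $-K$ and $2K$ outside them.
It is convex and equals $\Lambda$ on $Z_l$.
Since $Z_l$ consists of half-integers and the slope of $\Lambda$ increases by one at each integer,
\[
\Lambda_l(t)-\Lambda(t)\ge(1/2)\min\{\operatorname{dist}(t,Z_l),1/2\},\qquad 0\le t\le K.
\]
Let $X=\{(v,y)\mid v\in[1,R]^c,\ \Lambda_l(t_l(v))\le y_l\le3K^2\}$.
If there is a clique, the maximum of $\sum_l(\Lambda(t_l)-y_l)$ over $X$ is zero.
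Otherwise it is at most $-1/(2R+4)$, because rounding $v$ gives a clique when every $t_l$ is closer than $1/(R+2)$ to $Z_l$.

For each $l$, introduce variables $z'\in[0,t_l]$ and $z''\in\reals$ with cost $(\mu/2)(z'+z'')^2-z'$.
Take $\eta=1$, $S=\{0\}$, and $\mu$ a small inverse polynomial.
The $k$th iterate of $z'$ is $\min\{k,t_l\}+O(\mu K^2)$, and equals $t_l$ for $k=K-1$.
So the last residual of $z''$ is
\[
-\mu t_l+\mu^2\big((K-1)t_l-\Lambda(t_l)\big)+O(\mu^3K^3).
\]
One more variable, with linear cost and a box that it never reaches, has any prescribed affine function of $(v,y)$ as its residual.
A single row $H$ therefore produces $\sum_l(\Lambda(t_l)-y_l)$, plus a constant that makes it positive, up to $O(\mu c^2K^3)$.
Thus $\delta_K$ decides the clique problem, with $n=O(c^2)$.
\end{proof}

\section{From oscillation to returns}\label{sec:returns}
This section shows that an orbit with too many switches must nearly close a loop, at some scale, around some affine subspace.
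Section~\ref{sec:freeze} shows that it cannot.

\subsection{Visits}
\emph{Step} $k$ goes from $y_k$ to $y_{k+1}$, and $\Delta v_k=v_{k+1}-v_k$ for any sequence $v$.
The \emph{length} of $v$ along a set of steps is $\sum\|\Delta v_k\|$, in the Euclidean norm.
A \emph{visit} is a maximal interval of steps that start in one cell.
To each cell we assign a \emph{piece}, the closure of a full-dimensional cell that contains it.
On a piece, $\nabla\psi$ is affine with a positive semidefinite linear part.

Suppose that Theorem~\ref{thm:main} fails for some $n$ and $m$.
Then there is a sequence of instances, each with a finite orbit of $N$ visits that all end with a change of cell, and $N\to\infty$.
All objects below are chosen separately for each instance.
\emph{Constants} do not depend on the instance, and a list is \emph{bounded} if its cardinality is at most a constant.
We never bound the coefficients of a form.
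A \emph{window} is a bounded number of consecutive visits, including the endpoint of the last step.

\begin{lemma}\label{lem:visit}
(a) The steps of a visit that satisfy a semialgebraic condition of bounded description complexity on $(y_k,y_{k+1})$ form boundedly many intervals.
(b) If an affine map $v$ does not vanish along a visit, then $v(y_k)/\|v(y_k)\|$ has bounded length along it.
\end{lemma}
\begin{proof}
In an eigenbasis of the Hessian, after the first step each coordinate of $y_k$ equals $c+c'\mu^k$ with $\mu>0$, or $c+c'k$.
A polynomial of bounded degree in these coordinates is a sum $\sum_ip_i(k)\mu_i^k$ with $\mu_i>0$ and boundedly many coefficients.
By Rolle's theorem, it vanishes identically or has boundedly many real zeros.
This gives (a).
The angle between two vectors is proportional to the probability that a random hyperplane through the origin separates them (Crofton's formula), so (a) gives (b).
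\end{proof}

Let $V$ be an affine subspace of dimension $d<n$ that contains no point of the orbit.
Write $y_k=a_k+\xi_k$, where $a_k$ is the projection onto $V$, and put $r_k=\|\xi_k\|$ and $\theta_k=\xi_k/r_k$.
Given $\delta>0$, a visit is \emph{turning} if $\theta$ has length at least $\delta$ along it.

\begin{proposition}\label{prop:turn}
For every choice of $V$ and every constant $\delta>0$, there are $o(N)$ turning visits.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Replace each hyperplane of the arrangement by two nearby parallel copies that avoid the finite orbit.
Every change of cell crosses one of these at most $2m$ copies, which reverses its vector $\theta$.
Proposition~\ref{prop:turn} gives $N=o(N)$, a contradiction.
\end{proof}

We prove Proposition~\ref{prop:turn} by induction on $d$.
From now on, fix $V$ and $\delta$, and assume the proposition in all smaller dimensions.

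\subsection{Regular windows and returns}
Given a bounded list of forms on $V$ and a constant $M'\ge1$, a window is \emph{regular} if every listed form $\ell$ has constant sign at its points $a_k$ and satisfies $|\ell(a_k)|\ge M'r_k\|\nabla\ell\|$ there.
\emph{Sufficiently regular} means regular for a suitable bounded list and constant.

\begin{lemma}\label{lem:regular}
Among the windows of a given length that contain a turning visit, all but $o(N)$ are regular.
\end{lemma}
\begin{proof}
There is nothing to prove for constant forms, hence for $d=0$.
Let $\|\nabla\ell\|=1$.
The subspace $\{a\in V\mid\ell(a)=0\}$ has dimension $d-1$, and its direction vector $\theta'$ is the normalization of $(\ell(a),\xi)$.
By induction, $\theta'$ has length below any prescribed constant along all but $o(N)$ windows.
If $|\ell(a_k)|\le M'r_k$ somewhere in such a window, the $\xi$-part of $\theta'$ has norm at least $1/(3M')$ throughout.
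Then $\theta$ is an $O(M')$-Lipschitz function of $\theta'$, and no visit is turning.
So $|\ell(a_k)|>M'r_k$ throughout, and a sign change would give $\theta'$ length at least $1$.
\end{proof}

For a form $\alpha_0$ on $V$, put $z_k=\xi_k/\alpha_0(a_k)$.
A visit is \emph{$(\alpha_0,\delta_0)$-active} if $\alpha_0>0$ along it and $z$ has length at least $\delta_0$ along its steps with $\|z_k\|\le1$.
We also use the choice $z=\theta$, for which active means turning.

Fix a small $\kappa>0$ that depends only on $n$.
A \emph{$\delta'$-return} of $z$, where $0<\delta'\le\kappa$, is a pair of steps $k_0<k_1$ that start in the unit ball, such that $\Delta z_{k_0}$ and $\Delta z_{k_1}$ lie in the cone of half-angle $\kappa$ around a unit vector $\omega$ from a fixed finite net, and one of the following holds.
\begin{itemize}
\item[(R1)] Both steps are shorter than $\delta'$ and have the same piece. The vector $z_{k_0}-z_{k_1}$ lies in the same cone and has norm in $[\delta',4\delta']$.
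\item[(R2)] Both steps have length at least $\delta'$, and $\|z_{k_0}-z_{k_1}\|\le\kappa\delta'$. If $z=\theta$, then also $\|z_{k_0+1}-z_{k_1+1}\|\le\kappa\delta'$.
\end{itemize}

\begin{lemma}\label{lem:return}
For each $\delta_0$ there are constants $\delta'$ and $N_2$ such that every window with $N_2$ active visits contains a $\delta'$-return.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:visit}, the steps of an active visit with $\|z_k\|\le1$ split into boundedly many intervals, on each of which $\Delta z$ stays within angle $\kappa/2$ of a net vector $\omega$.
For small $\delta'$, one interval has length at least $10\delta'$.
It contains a step of length at least $\delta'$, or two steps whose starting points are at a distance in $[2\delta',3\delta']$; we prefer the first alternative.
Record the alternative, the piece, $\omega$, and the starting points up to $\kappa\delta'/2$.
If $z=\theta$, record the endpoints too.
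For large $N_2$, two visits have the same record.
The first alternative gives (R2).
The second gives (R1), with $k_0$ the later step of the first visit and $k_1$ the earlier step of the second.
\end{proof}

The next proposition is proved in Section~\ref{sec:freeze}.

\begin{proposition}[No returns]\label{prop:noreturn}
Fix constants $N_0$ and $\delta'$, and consider sufficiently regular windows of $N_0$ visits.
\begin{itemize}
\item[(i)] There are a bounded list of absolute values of forms on $V$, called \emph{levels}, and a constant $M$ with the following property.
If each level is at most $r_k/M$ throughout the window or at least $Mr_k$ throughout it, then the window contains no $\delta'$-return of $\theta$.
\item[(ii)] For a given form $\alpha_0$, the window contains no $\delta'$-return of $\xi/\alpha_0$.
\end{itemize}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:turn}]
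First, for any $\alpha_0$ and constants $\delta_0,N_1$, only $o(N)$ turning visits lie within $N_1$ visits of an $(\alpha_0,\delta_0)$-active visit.
Otherwise, along a subsequence and for a large constant $N_0$, a positive fraction of the windows of $N_0$ visits would contain a turning visit and $N_2$ active visits.
Lemmas~\ref{lem:regular} and~\ref{lem:return} would then contradict~(ii).

Now suppose that a positive fraction of the visits are turning, along a subsequence.
Cut the orbit into blocks of $N_0$ visits.
For large $N_0$, a positive fraction of the blocks contain $N_2$ turning visits, hence a return of $\theta$.
Call these blocks good, and take the levels and $M$ from~(i).
For large $N_1$, a positive fraction of the windows of $N_1$ visits contain more than twice as many good blocks as there are levels.
Take $\delta_0$ much smaller than $\min\{\delta,1\}/(N_1M^2)$.
By Lemma~\ref{lem:regular} and the first paragraph, one such window is sufficiently regular and has no $(2M\alpha',\delta_0)$-active visit for any level $\alpha'$.

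For each level $\alpha'$, consider the first point of this window, if any, at which $r_k\le M\alpha'$.
There $z=\xi/(2M\alpha')$ has norm at most $1/2$, so it moves by at most $N_1\delta_0$ afterwards.
If its norm is at least $1/(4M^2)$, no later visit of the window is turning.
Otherwise $r_k\le\alpha'/M$ from then on.
Some good block contains none of these first points, and it contradicts~(i).
\end{proof}

\section{Freezing a return}\label{sec:freeze}
A return is almost a closed loop along which the method descends.
The difficulty is that $a_k$ moves during the loop, possibly by far more than $r_k$.
We therefore record the descent using only \emph{linear} inequalities, and move the whole loop to a single value of $a$ by parametric linear programming.
There it has an energy, which cannot decrease around a loop.

We use constants $\eps\gg\eps_1\gg\eps_2\gg M^{-1/2}$, each sufficiently small in terms of the previous ones.
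The regularity constant $M'$ is chosen last.
The constants hidden in $O(\cdot)$ and $\lesssim$ depend only on $n$, $m$, $N_0$, $\delta'$, and the number $\delta_3$ of Section~\ref{sec:scale}, and $\eps$ is small in terms of these.

\subsection{Forces and energy}
After a translation, which changes $\psi$ by a shift and a linear term, $V$ is a linear subspace.
On a given piece, let $h_i\ge0$ be the eigenvalues of the $V^\perp$-block of the Hessian, and let subscripts $i,j,j'$ denote coordinates in its eigenbasis.
Since the Hessian is symmetric, $\nabla\psi(a+\xi)=a^++\xi^+$ with
\begin{equation}\label{eq:piece}
\xi_i^+=h_i\xi_i+g_i(a),\qquad a^+=a^\circ(a)+\textstyle\sum_i\xi_i\nabla g_i,
\end{equation}
where $g_i$ and $a^\circ$ are affine.
A \emph{frame} $(\lambda,\hat a,\tau)$ is built from one piece as follows.
The number $\lambda$ is $0$ or some $h_j$.
For a set $I$ of indices with $h_i\ne\lambda$,
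\[
\hat a(a)=a^\circ(a)+\textstyle\sum_{i\in I}g_i(a)\nabla g_i/(\lambda-h_i).
\]
The form $\tau(a,\rho)$ is $0$, $\pm g_j$, or $\pm g_j\pm g_{j'}+|h_j-h_{j'}|\rho$.
There are boundedly many frames.

A \emph{base point} is a triple $\pp=(a,\rho,\beta)\in V\times\reals_{++}\times\reals$.
A \emph{marked point} over $\pp$ is a pair $(\xi,b)\in V^\perp\times\reals$.
For it, we define
\[
\zeta=\xi/\rho,\quad \rho^+=\lambda\rho+b,\quad u=a^+-\hat a(a),\quad \pi=\xi^+-\lambda\xi,\quad w=\pi-b\zeta=\xi^+-\rho^+\zeta,
\]
and the \emph{force} $F=(u,\pi,b,\beta,\tau)$.
On each piece, $F$ is affine in $(\pp,\xi,b)$.
The \emph{energy} is
\[
G(\xi)=(\lambda+\beta/\rho)\|\xi\|^2/2-\psi(a+\xi).
\]
Take two marked points over the same base point, and let $\Delta\xi=\xi'-\xi$ and $\Xi=(\|\xi'\|^2-\|\xi\|^2)/(2\rho)$.
Convexity of $\psi$ gives
\begin{equation}\label{eq:jump}
G(\xi')-G(\xi)\le-w^T\Delta\xi+\rho^+\|\Delta\xi\|^2/(2\rho)-(b-\beta)\Xi.
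\end{equation}
If the points lie in one piece, the trapezoid rule is exact and gives
\begin{equation}\label{eq:slide}
G(\xi')-G(\xi)=-\tfrac12(w+w')^T\Delta\xi-\big(\tfrac12(b+b')-\beta\big)\Xi-(b'-b)\|\Delta\xi\|^2/(4\rho).
\end{equation}

\subsection{Chains and levels}\label{sec:chains}
Let $\nu(\xi)$ be the maximum of $v^T\xi$ over an $\eps$-net of unit vectors $v\in V^\perp$.
Then $\nu\le\|\cdot\|$, and $\nu-\|\cdot\|$ is $\eps$-Lipschitz.
For a unit or zero vector $v$, define the polyhedral cone $\CC(v,c)=\{y\mid\|y-(v^Ty)v\|_\infty\le c\,v^Ty\}$, in fixed orthonormal coordinates.

A \emph{label} consists of a piece, a point $\bar\zeta$ of an $\eps_1/2$-net of the ball of radius $2$, a vector $\bar F$ that is zero or belongs to an $\eps/2$-net of unit vectors, and optionally a vector $v$ from the net defining $\nu$.
A marked point \emph{fits} the label if $a+\xi$ lies in the piece, $v^T\xi=\rho$ when $v$ is given, and
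\[
\|\xi-\rho\bar\zeta\|_\infty\le\eps_1\rho,\quad \nu(\xi)\le\rho,\quad \rho^+\ge0,\quad F\in\CC(\bar F,\eps),\quad \bar F^TF\ge0.
\]
Take a sequence of at most $\eps_1^{-2}$ labels, some of which are declared single.
A \emph{chain} over $\pp$ has an entry point and an exit point that fit each label, and that coincide for single labels.
Consecutive points are joined by two kinds of \emph{moves}, with $C_0=C_0(n)$ a large constant.
\begin{itemize}
\item A \emph{slide} goes from an entry to its exit. Let $\bar w=\bar\pi-\bar b\bar\zeta$. If $\|\bar w\|\ge C_0\eps$, we require $\Delta\xi\in\CC(\bar w/\|\bar w\|,1/\sqrt n)$.
\item A \emph{jump} goes from an exit to the next entry, whose label has the net point $\bar\zeta'$. We require $\|\lambda\Delta\xi+b\bar\zeta'-\pi\|_\infty\le C_0\eps\bar F^TF$. This says that $\rho^+\Delta\xi/\rho=w+O(\eps\|F\|)$.
\end{itemize}
For part (ii), we also \emph{anchor} the chain.
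Its first and last points must satisfy $\|\xi-\alpha_0\bar z\|_\infty\le\eps_1\alpha_0$ for given net points $\bar z=\bar z_0$ and $\bar z=\bar z_1$.
For (R2), its second point must satisfy $\xi-\alpha_0\bar z_0\in\CC(\omega,2\kappa)$ and $\omega^T(\xi-\alpha_0\bar z_0)\ge\delta'\alpha_0/2$.

The chains, and their suffixes, are the solutions $c$ of boundedly many systems $Qc\le e(\pp)$ of bounded size, with $Q$ fixed and $e$ affine.
Each subset $R$ of rows gives a \emph{basic solution} $Q_R^\dagger e_R(\pp)$, which is affine in $\pp$.
The \emph{position forms} are the coordinates of the first $\xi$ in the basic solutions, together with $\alpha_0$ in part (ii).
Let $\LL$ be the bounded list of the following forms in $\pp$, over all frames and systems:
\begin{itemize}
\item the slacks of all basic solutions, and the forms $\beta$ and $\lambda\rho+\beta$;
\item for each position form $\chi$, the forms $\chi-i\eps_2\rho$ for integers $|i|\le3/\eps_2$, and the forms $\chi(\hat a(a),0,0)-\lambda\chi(a,0,0)\pm\eps\tau$.
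\end{itemize}

\begin{lemma}[Transport]\label{lem:transport}
Suppose that every form in $\LL$ has constant sign on a set $\mathcal U$ of base points.
Then every chain or suffix over a point of $\mathcal U$ extends to an affine family over $\mathcal U$, in which strict inequalities stay strict.
Its first $\xi$ is a fixed convex combination of the first $\xi$'s of feasible basic solutions.
\end{lemma}
\begin{proof}
A polyhedron is the convex hull of one point from each minimal face, plus its recession cone~\cite[Ch.~8]{schrijver}.
So the chain is a convex combination of feasible basic solutions plus a recession vector, whose $\xi$-parts vanish because each $\xi$ is bounded.
Keep the coefficients and this vector fixed.
The slacks of the basic solutions keep their signs on $\mathcal U$.
\end{proof}

Write the forms of $\LL$ that involve $\beta$ as multiples of $\beta-\varphi_l(a,\rho)$; one $\varphi_l$ is zero.
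Let $\LL'$ consist of the other forms of $\LL$ and all differences $\varphi_l-\varphi_{l'}$.
The \emph{levels} are the functions $|\ell(a)/c|$ for the forms $\ell(a)+c\rho\in\LL'$ with $c\ne0$.
In part (ii), $\alpha_0$ is a level too.

\subsection{Choosing the scale}\label{sec:scale}
Suppose that a window contains a return $k_0<k_1$ that contradicts Proposition~\ref{prop:noreturn}.
Below we compare various forms on $V$, each built from the preceding lists through boundedly many choices.
We put all these forms and comparisons in the regularity list.
Thus \emph{a comparison between forms on $V$ that holds at one point of the window holds at all of its points}.

We now choose a form $\alpha$ on $V$.
In part (i), the \emph{spherical case}, $\alpha=0$.
In part (ii), let $\alpha_*$ be the largest level with $r_k\ge\alpha_*(a_k)/M$ for some $k\in[k_0,k_1]$, and let $\alpha=M\alpha_*$.
The level $\alpha_0$ qualifies, so $\alpha\ge M\alpha_0$.
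In the \emph{bounded case}, $r_k\le\alpha(a_k)/2$ for all $k\in[k_0,k_1]$.
Otherwise we are in the \emph{excursion case}.

Let $\tilde\zeta=\theta$ in part (i) and $\tilde\zeta=\xi/\alpha$ in part (ii).
Let $k_2$ be the first $k\ge k_0$ with $r_k>\alpha(a_k)/2$ in the excursion case, and $k_2=k_1$ otherwise.
On $[k_0,k_2]$, the point $\tilde\zeta$ reaches some constant distance $\delta_3$ from its initial value.
We can take $\delta_3=\delta'$ in the spherical case and $\delta_3=1/4$ in the excursion case.
These values do not depend on $M$.

In the bounded case, $\delta_3=\delta'/(4M^2)$ works.
Indeed, regularity keeps $\alpha_0/\alpha$ within any prescribed constant of its initial value.
If this value is at most $1/(2M^2)$, then $\|\tilde\zeta\|$ rises from at most $1/(2M^2)$ to at least $1/M^2$.
Otherwise we use the displacement $\delta'$ of $z$.
\emph{In the bounded case only, we choose $\eps,\eps_1,\eps_2$ and $\LL$ anew after $M$.}
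This is not circular, since that case makes no further use of levels or of the size of $M$ relative to $\eps$.

Define
\[
t_k=\max\{\nu(\xi_k)-\alpha(a_k),0\},\qquad \rho_k=\alpha(a_k)+t_k,
\]
except that $t_{k_1+1}=0$ in part (ii).
Call $k$ a \emph{boundary} index if $t_k>0$; then $\nu(\xi_k)=\rho_k$.
For $k\le k_1$, the point $\zeta_k=\xi_k/\rho_k$ is an $O(1)$-Lipschitz function of the direction of $(\xi_k,\alpha(a_k))$.
So $\zeta$ has length $O(1)$ from $k_0$ to $k_1$, by Lemma~\ref{lem:visit}.

For any prescribed constant $M''$, we may assume that the forms $\ell$ on $V$ that we use satisfy
\begin{equation}\label{eq:margin}
|\ell(a_k)|\ge M''\rho_k\|\nabla\ell\|,\qquad k_0\le k\le k_1+1.
\end{equation}
With $r_k$ in place of $\rho_k$, this is regularity.
In part (ii), $r_k\ge\alpha(a_k)/M^2$ at some point, so the comparison $|\ell|\ge M''\|\nabla\ell\|\alpha$ holds there and hence everywhere.
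In particular, $\|\nabla\alpha\|\le1/M''$, and our comparisons hold on the balls $\|a-a_k\|\le\rho_k$.

\subsection{Choosing the frame}\label{sec:frame}
Given a frame, we mark the orbit by $b_k=\rho_{k+1}-\lambda\rho_k$, so that
\begin{equation}\label{eq:w}
w_k=\rho_{k+1}\Delta\zeta_k.
\end{equation}
Its base points are $\pp_k=\pp(a_k,t_k)$, where
\[
\pp(a,t)=\big(a,\ \alpha(a)+t,\ \beta_0(a)+c_0t\big),\qquad \beta_0(a)=\max\{\alpha(\hat a(a)),0\}-\lambda\alpha(a).
\]
On the window, $\beta_0$ is a form.
In the excursion case, let $\varphi$ be the $\varphi_l$ for which $\varphi_l(a,\alpha(a))$ is closest to $\beta_0(a)$, and let $c_0$ be its coefficient of $\rho$.
Otherwise $c_0=0$.
In the spherical case, $\beta=0$.
In all cases,
\begin{equation}\label{eq:bbeta}
b_k-\beta_k=t_{k+1}-(\lambda+c_0)t_k+O(\|u_k\|/M'').
\end{equation}

At a step in the piece of the frame, the choice $I=\{i\mid|h_i-\lambda|\rho>\|\pi\|\}$ gives
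\begin{equation}\label{eq:u}
\|u\|\lesssim\|\pi\|/M''.
\end{equation}
To see this, note that $\pi_i=(h_i-\lambda)\xi_i+g_i$.
By~\eqref{eq:piece}, $u=\sum_{i\in I}\pi_i\nabla g_i/(h_i-\lambda)+\sum_{i\notin I}\xi_i\nabla g_i$.
By~\eqref{eq:margin}, $M''\rho\|\nabla g_i\|\le|g_i|\le\|\pi\|+2|h_i-\lambda|\rho$.

\begin{lemma}[Reference step]\label{lem:frame}
There is a frame for which one of the following holds.
\begin{itemize}
\item[(J)] We have $\lambda=0$, and some step $k_*\in[k_0,k_1)$ has $\|\Delta\zeta_{k_*}\|\gtrsim1$ and $0<\|F_{k_*}\|\lesssim\|w_{k_*}\|$.
\item[(S)] There is an interval $\II\subseteq[k_0,k_1)$ of steps in one visit, along which a coordinate $\tilde\zeta_j$ moves by $\delta_1\gtrsim1$ in steps shorter than $\delta_1/100$, and $\lambda=h_j$.
In part (ii), $\tau=|g_j|$, and these steps involve no boundary index.
In part (i), a second coordinate $\tilde\zeta_{j'}$ also moves by $\delta_1$, and $\tau=|g_j|+|g_{j'}|+|h_j-h_{j'}|\rho$.
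Moreover, there is a union $\KK\subseteq\II$ of boundedly many intervals with
\[
0<\|F_k\|\lesssim\tau_k+|\beta_k|\quad(k\in\KK),\qquad \textstyle\sum_{k\in\KK}(\tau_k+|\beta_k|)/\rho_{k+1}\gtrsim1.
\]
We let $k_*$ be any step of $\KK$.
\end{itemize}
For a spherical return of type (R2), we can take (J).
\end{lemma}
\begin{proof}
Let $\delta_2\le\delta'$ be a constant much smaller than the values of $\delta_1$ found below.
Suppose that $\|\Delta\tilde\zeta_k\|\ge\delta_2$ for some $k\in[k_0,k_2)$.
Then $\|\Delta\zeta_k\|\gtrsim1$.
Take $\lambda=0$, $\tau=0$, and $I$ as in~\eqref{eq:u}.
At this step, $b=\rho^+$ and $\|\pi\|\le2\rho^+$.
Also $\beta=\beta_0\in[0,\rho^++\|u\|]$.
So $\|F\|\lesssim\rho^+$, and~\eqref{eq:w} gives (J).

Otherwise all these steps are shorter than $\delta_2$.
We first find a set of steps, and numbers $\sigma_k\ge0$, such that
\begin{equation}\label{eq:sigma}
\textstyle\sum\sigma_k/\rho_{k+1}\gtrsim1,\qquad \|\pi_k\|+|b_k|\lesssim\|w_k\|+\sigma_k.
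\end{equation}
In part (ii), some coordinate $\zeta_j$ moves by $\delta_1=\delta_3/(N_0\sqrt n)$ along an interval $\II\subseteq[k_0,k_2)$ in one visit.
With $\lambda=h_j$, we have $w_j=g_j-b\zeta_j$ there.
So $\sigma=|g_j|+|b|$ satisfies~\eqref{eq:sigma} on $\II$.

In part (i), let $\mu=r_{k+1}/r_k$, so that $r_{k+1}\Delta\theta_i=g_i+(h_i-\mu)r_k\theta_i$.
Split the visits into boundedly many intervals on which the signs of all $\theta_i$, $\Delta\theta_i$, and $\mu-h_i$ are constant, and drop the last step of each.
Along one of them, $\II$, the point $\theta$ moves by a constant.
Since $\|\theta\|=1$, some $|\theta_j|$ increases and some $|\theta_{j'}|$ decreases, both monotonically and by a constant $\delta_1$.
Take $i=j$ if $\mu\ge h_j$ on $\II$, and $i=j'$ otherwise.
The direction in which $|\theta_i|$ moves gives
\[
r_{k+1}|\Delta\theta_i|+|\mu-h_j|\,r_k|\theta_i|\le|g_i|+|h_j-h_i|r_k\le2\tau.
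\]
Let $\lambda=h_j$ and $\sigma=\tau$.
Since $\pi=r_{k+1}\Delta\theta+(\mu-\lambda)r_k\theta$ and $|b|=|\nu(\xi^+)-\nu(\lambda\xi)|\le\|\pi\|$, the steps of $\II$ with $|\theta_i|\ge\delta_1/3$ satisfy~\eqref{eq:sigma}.

In both parts, $\sum\|w_k\|/\rho_{k+1}=O(1)$ by~\eqref{eq:w}.
So, for a large constant $C$, discarding the steps with $\|w_k\|\ge C\sigma_k$ loses at most half of the sum in~\eqref{eq:sigma}.
Among the remaining steps, those with one common set $I$ in~\eqref{eq:u} carry a fraction $2^{-n}$ of the sum.
Let $\KK$ consist of these steps; it is a union of boundedly many intervals by Lemma~\ref{lem:visit}.
On $\KK$, we have $\|u\|\lesssim\sigma/M''$.
In part (ii),~\eqref{eq:bbeta} then shows that $\sigma$ and $\tau+|\beta|$ agree up to a factor $2$.
This gives (S).
\end{proof}

\subsection{Constructing the frozen chain}
Let $\NN_k$ be the set of base points $\pp(a,t)$ with $\|a-a_k\|\le\rho_k$ and $t\in[t_k,t_k+\rho_k]$.
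In the bounded case, we take only $t=0$.

\begin{lemma}\label{lem:props}
The following hold.
\begin{itemize}
\item[(a)] Every form in $\LL$ has constant sign on $\mathcal U=\NN_{k_0}\cup\dots\cup\NN_{k_1+1}$.
\item[(b)] Let $k_0\le k\le k_1$. If $k$ is not a boundary index, then $b_k-\beta_k\ge-\eps\|F_k\|$. If $k+1$ is not, then $b_k-\beta_k\le\eps\|F_k\|$.
\item[(c)] If a position form has $|\chi|\le2\rho$ on $\mathcal U$, then $\rho_{k+1}|\Delta(\chi/\rho)_k|\le4\eps\|F_k\|$ for $k_0\le k\le k_1$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) In the bounded case, the forms restrict to forms on $V$, and regularity applies.
In the spherical case, they restrict to multiples of forms $\ell(a)+c\rho\in\LL'$.
By the hypothesis of part (i), the same term of each such form dominates on all of $\mathcal U$.

In the excursion case, we prove (a) on the larger range $0\le t\le\sqrt M\rho_k$.
At $t=0$ it is regularity.
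A level is at most $\alpha/M$, or it exceeds $Mr_k$ on all of $[k_0,k_1]$.
In the second case it exceeds $M\alpha/2$ at some point, hence everywhere, and so it exceeds $M\rho_k/2$.
Each form of $\LL'$ therefore equals $c\rho$ or $\ell(a)$ up to a factor $1+O(M^{-1/2})$.
Its value at $t$ is thus its value at $t=0$ times a factor $\vartheta\ge0.9$.
For the remaining forms, $\beta-\varphi_l=Y_1+\vartheta Y_2$, where $Y_1=\beta-\varphi$ and $Y_2=\varphi-\varphi_l$ are evaluated at $t=0$.
The choice of $\varphi$ gives $|Y_1|\le|Y_1+Y_2|$.
So $Y_1Y_2\ge0$ or $|Y_2|\ge2|Y_1|$, and the sign does not depend on $\vartheta$.

We record two consequences in the excursion case.
Since $\beta$ keeps its sign on the larger range, $|\beta_0(a_k)|\le2|\beta_k|$.
Since $\lambda\rho+\beta$ stays nonnegative there, if $\lambda+c_0<0$ then
\[
|\lambda+c_0|t_k\le(\lambda t_k+|\beta_0(a_k)|)/\sqrt M\le5|\beta_k|/\sqrt M,
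\]
where we used $\lambda t_k\le|c_0|t_k=|\beta_k-\beta_0(a_k)|$.

(b) This follows from~\eqref{eq:bbeta} and the last inequality.
It is vacuous in the spherical case.

(c) Write $\chi(\pp(a,t))=\chi^\circ(a)+c\rho$.
By (a), $\chi/\rho$ varies by at most $\eps_2$ on $\mathcal U$.
In the bounded case, we choose $c$ to be a multiple of $\eps_2$ next to its values.
In the other cases, $c$ is the slope in $t$, and $\rho$ nearly doubles as $t$ crosses $\NN_k$.
Either way, $|\chi^\circ(a)|\lesssim\eps_2\rho_k$ for $\|a-a_k\|\le\rho_k$, and so $\|\nabla\chi^\circ\|\lesssim\eps_2$.
Under (J), the claim follows from $\rho_{k+1}=b_k\le\|F_k\|$.

Under (S), let $\Gamma(a)=\chi^\circ(\hat a(a))-\lambda\chi^\circ(a)$.
Then
\begin{equation}\label{eq:drift}
\rho_{k+1}\Delta(\chi/\rho)_k=\Gamma(a_k)+u_k^T\nabla\chi^\circ-b_k\chi^\circ(a_k)/\rho_k=\Gamma(a_k)+O(\eps_2\|F_k\|).
\end{equation}
The forms $\Gamma\pm\eps(\tau+|\beta_0|)$ have constant signs on $[k_0,k_1]$, by regularity in part (ii) and by (a) in part (i).
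Suppose that $\Gamma>\eps(\tau+|\beta_0|)$.
On $\KK$ we have $\beta=\beta_0$, so (S) and~\eqref{eq:drift} give $\sum_\KK\Delta(\chi/\rho)\gtrsim\eps$.
But each interval of $\KK$ contributes at most $\eps_2$, a contradiction.
The opposite sign is symmetric.
Hence $|\Gamma(a_k)|\le\eps(\tau_k+2|\beta_k|)\le3\eps\|F_k\|$ at every step, and~\eqref{eq:drift} gives (c).
\end{proof}

Split the steps $k_0,\dots,k_1$ into \emph{runs}, which are intervals whose marked points fit a common label.
First, cut whenever the visit, the net vector nearest to the direction of $F_k$, the boundary status, or the active facet of $\nu$ changes.
By Lemma~\ref{lem:visit}, the number of these cuts is bounded in terms of $\eps$.
Then cut whenever $\zeta$ has moved by $\eps_1/2$ from the start of the run, and isolate $k_0$, $k_0+1$, $k_*$, and $k_1$.
This gives $O(1/\eps_1)$ runs.
Runs of boundary indices receive a facet vector $v$, and runs of one step are single.
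In part (ii), we take $\bar z_0$ and $\bar z_1$ next to $z_{k_0}$ and $z_{k_1}$, so the orbit satisfies the anchor conditions.

\begin{lemma}[Freezing]\label{lem:freeze}
There is an affine family of chains over $\NN=\NN_{k_0}$ with the labels of these runs.
Its force $F_*$ at the run $\{k_*\}$ is nonzero.
\end{lemma}
\begin{proof}
We show by backward induction on $k$ that the suffix starting at the run of $k$ has a solution over $\pp_k$ whose first point is $(\xi_k,b_k)$.
This is clear for $k=k_1$.
Given the solution for $k+1$, transport it to $\pp_k$ by Lemma~\ref{lem:transport}.
By Lemma~\ref{lem:props}(c) and~\eqref{eq:w}, its first point $\xi'$ satisfies
\[
\|\rho_{k+1}(\xi'-\xi_k)/\rho_k-w_k\|\le4\sqrt n\,\eps\|F_k\|.
\]
If $k$ ends a run, this gives the jump condition, and we prepend $(\xi_k,b_k)$ as both entry and exit.
Otherwise, we replace the entry by $(\xi_k,b_k)$.
Since $w_k=\|F_k\|(\bar w+O(\eps))$, the vector $\xi'-\xi_k$ lies in the cone of the slide whenever that cone is imposed.
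The cone is convex, so the slide condition persists.
Finally, extend the solution for $k_0$ to $\NN$.
The inequality $\bar F^TF>0$ at $k_*$ survives every transport.
\end{proof}

At a chain point, $\zeta$ is within $O(\eps_1)$ of $\zeta_k$ for each step $k$ of its run, and $F$ is a nonnegative multiple of $F_k$ up to a relative error $O(\eps)$.
So the point \emph{inherits} the homogeneous relations between $F_k$ and $w_k$, up to $O(\eps\|F\|)$.
With $\rho_*=\rho_{k_0}$, we have $\rho_*/2\le\rho\le3\rho_*$ on $\NN$, and the moves have total length $O(\rho_*)$.

\subsection{The energy contradiction}
\begin{proof}[Proof of Proposition~\ref{prop:noreturn}]
All points now belong to the chain of Lemma~\ref{lem:freeze}, and a subscript $k$ refers to the point of the single run $\{k\}$.
Let $D$ be the maximum over $\NN$ of the largest energy difference between two chain points.
Put
\[
\Phi=\max_\NN\|F_*\|>0,\qquad\Theta=\Phi+D/\rho_*.
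\]
At each base point, let $Y=G(\xi_{k_0})-G(\xi_{k_1})$, and let $E=\sum\|w\|\|\Delta\xi\|$ over the moves, with $w$ taken at the start of each move.
We show that $D$ and $E$ are negligible compared with $\Phi\rho_*$, and then that they are not.

\paragraph{Step 1: the energy controls the forces.}
At a chain point, $\gamma=\lambda\|\xi\|^2/2-\psi(a+\xi)$ is a quadratic polynomial in $(a,t)$.
The affine map $\xi-\rho\bar\zeta$ is $O(\eps_1\rho_*)$ on $\NN$.
Hence $\partial_a\xi=O(\eps)$ and $\partial_t\xi=\zeta+O(\eps)$, which gives
\[
\nabla_a\gamma=-a^++O(\eps\|F\|),\qquad \partial_t\gamma=-\pi^T\zeta+O(\eps\|F\|).
\]
The derivatives of a quadratic polynomial on $\NN$ are at most a constant times its maximum modulus divided by $\rho_*$.
Applying this to the difference of two polynomials $\gamma$ yields
\begin{equation}\label{eq:momentum}
\|u-u'\|+|\pi^T\zeta-\pi'^T\zeta'|\le C_n\big(D/\rho_*+\max_\NN|\beta|\big)+O\big(\eps\|F\|+\eps\|F'\|\big),
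\end{equation}
where $C_n$ denotes constants that depend only on $n$.
In the bounded case, the second term on the left is omitted.

Since $\pi^T\zeta=w^T\zeta+b\|\zeta\|^2$, comparing with the point $k_*$ bounds $u$, and also $b$ when $\|\zeta\|\ge0.6$.
The other points, which include all points in the bounded case, come from steps with $\|\zeta_k\|\le2/3$.
Such a step has $|b|\le3\|w\|+|\beta|+\eps\|F\|$.
This follows from Lemma~\ref{lem:props}(b), because $\|w_k\|\ge\rho_{k+1}/3\ge b_k/3$ if $k+1$ is a boundary index.
As $\pi=w+b\zeta$ and $|\beta|,|\tau|\le\Phi$, every chain point satisfies
\begin{equation}\label{eq:force}
\|F\|\lesssim\|w\|+\Theta.
\end{equation}
In the spherical case, $\beta=0$ and $\|\zeta\|=1+O(\eps)$.
So, with $b_*=\pi_*^T\zeta_*$ evaluated at the point $k_*$, we also get
\begin{equation}\label{eq:radial}
|b-b_*|\le C_n(D/\rho_*+\|w\|)+O(\eps\Theta).
\end{equation}

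\paragraph{Step 2: the chain descends.}
For a jump, the first two terms of~\eqref{eq:jump} sum to $(-\|w\|/2+O(\eps\|F\|))\|\Delta\xi\|$.
The last term is at most $O(\eps\|F\|\|\Delta\xi\|)$.
Indeed, if $b-\beta$ exceeds $O(\eps\|F\|)$, then Lemma~\ref{lem:props}(b) gives $\nu(\xi')=\rho\ge\nu(\xi)$, and so $\|\xi'\|-\|\xi\|\ge-\eps\|\Delta\xi\|$.
The opposite sign is symmetric.

For a slide, either $\nu(\xi)=\nu(\xi')=\rho$, or $|b-\beta|\lesssim\eps\|F\|$ at both ends.
Also $\|\Delta\xi\|\lesssim\eps_1\rho$.
So the last two terms of~\eqref{eq:slide} are $O(\eps(\|F\|+\|F'\|)\|\Delta\xi\|)$.
Up to the same error, the first term is at most $-0.35(\|w\|+\|w'\|)\|\Delta\xi\|$.
This holds because $\Delta\xi$ is within $45$ degrees of $\bar w$, or else $\|\bar w\|\lesssim\eps$.

By~\eqref{eq:force}, every move therefore changes $G$ by at most $(O(\eps\Theta)-\|w\|/4)\|\Delta\xi\|$.
Summing gives
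\begin{equation}\label{eq:descent}
E/4\le Y+O(\eps\Theta\rho_*),\qquad D\le\max_\NN Y+O(\eps\Theta\rho_*).
\end{equation}

\paragraph{Step 3: the return closes the loop.}
We claim that
\begin{equation}\label{eq:close}
Y\le E/20+D/2+O(\eps\Theta\rho_*).
\end{equation}
At $k_0$ and $k_1$, the vector $w$ is within $O(\eps\|F\|)$ of the cone of half-angle $\kappa$ around $\omega$.
This is inherited from the orbit.
In part (i) it follows from~\eqref{eq:w}, since $\Delta\zeta=\Delta\theta+O(\eps\|\Delta\theta\|)$.
In part (ii) it follows from Lemma~\ref{lem:props}(c) and the identity $w_k=\alpha_0(a_{k+1})\Delta z_k+\rho_{k+1}\Delta(\alpha_0/\rho)_k\,z_k$.

For (R1), apply~\eqref{eq:slide} from $\xi_{k_1}$ to $\xi_{k_0}$.
The displacement is nearly parallel to $\omega$, so the first term is at most $-(\|w\|+\|w'\|)\|\Delta\xi\|/4+O(\eps\Theta\rho_*)$.
In part (ii), $|b-\beta|\lesssim\eps\|F\|$ at both ends, and the other terms are absorbed.
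In part (i), the second term is absorbed as in Step 2.
By~\eqref{eq:radial} and $\|\Delta\xi\|\le5\kappa\rho$, the third is at most
\[
C_n\kappa\big(D+(\|w\|+\|w'\|)\|\Delta\xi\|\big)+O(\eps\Theta\rho_*).
\]
For small $\kappa$, this gives~\eqref{eq:close}.

For (R2), let $l=\|\xi_{k_0+1}-\xi_{k_0}\|$ and $\Omega=\max\{\|w_{k_0}\|,\|w_{k_1}\|\}$.
The anchors in part (ii), or the labels in part (i), show that $\|\xi_{k_0}-\xi_{k_1}\|\le6\kappa l$ and that $\xi_{k_0+1}-\xi_{k_1}$ is within angle $C_n\kappa$ of $\omega$.
Moreover,
\[
\rho_{k_1}^+\,l/\rho\le1.1\,\Omega+O(\eps\Theta).
\]
In part (i), this is inherited from~\eqref{eq:w} at $k_1$, since $\rho^+=b$ under (J).
In part (ii), Lemma~\ref{lem:props}(b) and $t_{k_1+1}=0$ give $\rho^+_{k_1}\le\rho^+_{k_0}+O(\eps\Omega+\eps\Theta)$, and we use the jump condition at $k_0$.

If $\Omega=\|w_{k_0}\|$, then $\Omega l\le E$.
Otherwise,~\eqref{eq:jump} gives
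\[
G(\xi_{k_0+1})-G(\xi_{k_1})\le-\Omega l/4+O(\eps\Theta\rho_*).
\]
By Step 2, the left side is at least $-O(\eps\Theta\rho_*)$, so $\Omega l\lesssim\eps\Theta\rho_*$.
In either case,~\eqref{eq:jump} from $\xi_{k_1}$ to $\xi_{k_0}$ gives $Y\le7\kappa\Omega l+O(\eps\Theta\rho_*)$, which proves~\eqref{eq:close}.

Combining~\eqref{eq:descent} and~\eqref{eq:close} gives $Y\le5D/8+O(\eps\Theta\rho_*)$, and then $D+E\lesssim\eps\Theta\rho_*$.
Hence $\Theta\le2\Phi$, and throughout $\NN$,
\begin{equation}\label{eq:small}
D+E\lesssim\eps\Phi\rho_*.
\end{equation}

\paragraph{Step 4: the reference motion dissipates energy.}
Fix a base point with $\|F_*\|=\Phi$.
Under (J), the jump at $k_*$ alone gives $E\gtrsim\Phi\rho_*$, contradicting~\eqref{eq:small}.

Under (S), we inherit $\Phi\lesssim|\tau|+|\beta|$.
In part (ii), set $b_*=\beta$.
At the points of the runs that meet $\II$, we have $|b-b_*|\lesssim\|w\|+\eps\Phi$, by Lemma~\ref{lem:props}(b) and~\eqref{eq:force}, or by~\eqref{eq:radial} and~\eqref{eq:small}.
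At these points, $w_i=g_i+((h_i-\lambda)\rho-b)\zeta_i$.
Summing over their moves gives
\[
\textstyle\sum\big|g_i+((h_i-\lambda)\rho-b_*)\zeta_i\big|\,\|\Delta\xi\|\lesssim E+\eps\Phi\rho_*\lesssim\eps\Phi\rho_*.
\]
Take $i=j$, and in part (i) also $i=j'$.
Then $\zeta_i$ crosses an interval of length $\delta_1/2$ in $[-2,2]$, in steps shorter than $\delta_1/50$.
Outside an interval of length $\delta_1/10$, any affine function satisfies $|c+c'\zeta_i|\gtrsim|c|+|c'|$ on $[-2,2]$.
Therefore
\[
|g_i|+|(h_i-\lambda)\rho-b_*|\lesssim\eps\Phi.
\]
Since $\lambda=h_j$, these bounds give $|\tau|+|\beta|\lesssim\eps\Phi$.
Thus $\Phi\lesssim\eps\Phi$, which is impossible for small $\eps$.
\end{proof}

\section{Conclusion}
We showed that the number of active-set changes of a proximal gradient method on~\eqref{eq:qp} is bounded by a function of the dimension alone.
Exact verification is therefore polynomial in the number of iterations in every fixed dimension, and under a standard complexity assumption the exponent must grow with the dimension.
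Two questions remain.
The first is the growth of $C(n,m)$, which our density argument does not estimate.
The second is which other step-size schedules and methods admit only polynomially many activation sequences.

\begin{thebibliography}{99}
\bibitem{aa} D.~Arnstr\"om and D.~Axehill. A unifying complexity certification framework for active-set methods for convex quadratic programming. arXiv:2003.07605, 2020.
\bibitem{balas} E.~Balas. Disjunctive programming: properties of the convex hull of feasible points. \emph{Discrete Appl. Math.}, 89, 1998.
\bibitem{bcw} O.~Bournez, J.~Cohen, and A.~Wurm. Iterated narrow networks: Turing completeness at width 4 on convex input spaces and the complexity of verification. arXiv:2611.02840, 2026.
\bibitem{bm} J.~V. Burke and J.~J. Mor\'e. On the identification of active constraints. \emph{SIAM J. Numer. Anal.}, 25, 1988.
\bibitem{cps} M.~K. \c{C}aml{\i}bel, J.-S. Pang, and J.~Shen. Conewise linear systems: non-Zenoness and observability. \emph{SIAM J. Control Optim.}, 45, 2006.
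\bibitem{diaz} M.~D\'iaz, P.~Izquierdo Lehmann, H.~Lu, and J.~Yang. Active set identification and rapid convergence for degenerate primal-dual problems. arXiv:2602.10436, 2026.
\bibitem{dt} Y.~Drori and M.~Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. \emph{Math. Program.}, 145, 2014.
\bibitem{kkw} C.~Knauer, S.~K\"onig, and D.~Werner. Fixed-parameter complexity and approximability of norm maximization. \emph{Discrete Comput. Geom.}, 53, 2015.
\bibitem{kmp} K.~Kurdyka, T.~Mostowski, and A.~Parusi\'nski. Proof of the gradient conjecture of R.~Thom. \emph{Ann. of Math.}, 152, 2000.
\bibitem{lly} X.~Li, K.~Liu, and K.~You. APX-hardness of computing Lipschitz constants for multi-parametric quadratic programs. arXiv:2606.03862, 2026.
\bibitem{nsh} J.~Nutini, M.~Schmidt, and W.~Hare. ``Active-set complexity'' of proximal gradient: how long does it take to find the sparsity pattern? \emph{Optim. Lett.}, 13, 2019.
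\bibitem{milp} V.~Ranjan, J.~Park, S.~Gualandi, A.~Lodi, and B.~Stellato. Exact verification of first-order methods via mixed-integer linear programming. arXiv:2412.11330, 2024.
\bibitem{rs} V.~Ranjan and B.~Stellato. Verification of first-order methods for parametric quadratic optimization. arXiv:2403.03331, 2024.
\bibitem{schrijver} A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.
\bibitem{tbz} S.~Tao, D.~Boley, and S.~Zhang. Local linear convergence of ISTA and FISTA on the LASSO problem. \emph{SIAM J. Optim.}, 26, 2016.
\bibitem{telgarsky} M.~Telgarsky. Benefits of depth in neural networks. In \emph{Conference on Learning Theory}, 2016.
\end{thebibliography}
\end{document}
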